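\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Avoid}{\mathrm{Avoid}}

\title{The Least-core and Nucleolus of Weighted Threshold Matching Games in Quasi-pseudo-polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
The \emph{least-core} and the \emph{nucleolus} describe the most stable ways to divide the profit of a cooperative game. We study them for threshold matching games (TMG). The players of a TMG are the $n$ vertices of an edge-weighted graph, and a coalition wins if it contains a matching of weight at least $T$. Both solutions are NP-hard to compute when the weights are written in binary, and efficient algorithms for the nucleolus were known only for special unweighted instances. We show that for every graph with positive integer weights at most $W$ and every threshold, the least-core value and the nucleolus can be computed exactly by a Monte Carlo algorithm in time $W^{O(\log^2 W)}n^{O(1)}$. They can also be computed deterministically in time $W^{O(\log^2 W)}n^{O(\log^2 n)}$, or in time $n^{O(W)}$. The main tool is an algorithm that finds a cheapest set whose Pfaffian has a prescribed nonzero coefficient, where the costs may be exponentially large.
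\end{abstract}

\section{Introduction}

When a group of agents earns a profit together, they have to agree on how to share it. A division is stable if no subgroup can earn more alone, and such divisions form the \emph{core}. In games where a coalition either wins or loses, the core is usually empty. One then turns to the \emph{least-core}, which makes the largest dissatisfaction as small as possible, and to the \emph{nucleolus}~\cite{Sch}, which goes on to do the same for the second largest, the third largest, and so on.

These solutions are defined by exponentially many constraints, so their complexity depends on the structure of the game~\cite{DP}. Weighted voting games are the best understood case with a threshold. Their least-core and nucleolus are NP-hard to compute, but the hardness needs exponentially large weights. Elkind et al.~\cite{EGGW} gave a pseudo-polynomial algorithm for the least-core. Pashkovich~\cite{Pash}, following Elkind and Pasechnik~\cite{EP}, gave one for the nucleolus. K\"onemann and Toth~\cite{KT} extended this to games in which a most dissatisfied coalition can be found by a suitable dynamic program.

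Matching games form a second main line of research; see the survey~\cite{survey}. The nucleolus was computed in polynomial time for assignment games by Solymosi and Raghavan~\cite{SR}, for unit weights by Kern and Paulusma~\cite{KP}, and for games with a nonempty core by Bir\'o, Kern and Paulusma~\cite{BKP}. K\"onemann, Pashkovich and Toth~\cite{KPT} settled the general weighted case.

The two lines meet in the threshold matching games of Aziz, Brandt and Harrenstein~\cite{ABH}, where a coalition of vertices wins if it contains a matching of weight at least $T$. These games are NP-hard to solve in general~\cite{ABH}. Fang, Li, Sun, Zhang and Zhang~\cite{Fang} studied unit weights. They computed the least-core on all graphs, and the nucleolus for fixed $T$, for bipartite graphs and for graphs with a perfect matching. They conjectured that the nucleolus result extends to general unweighted graphs. A wider question lies between these two papers: does the hardness come only from large numbers, as it does for voting games, or does it persist for small weights?

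In this paper, we show that it comes from large numbers, unless every problem in NP can be solved in quasi-polynomial time. Let the graph have $n$ vertices and positive integer weights at most $W$, where $W\geq2$. For every threshold, we compute the least-core value and the nucleolus exactly
\begin{itemize}
\item in time $W^{O(\log^2W)}n^{O(1)}$, by a randomized algorithm with error probability at most $2^{-n}$ (Theorem~\ref{thm:main});
\item deterministically, in time $W^{O(\log^2W)}n^{O(\log^2n)}$ (Theorem~\ref{thm:det});
\item deterministically, in time $n^{O(W)}$ (Theorem~\ref{thm:bounded}).
\end{itemize}
The first bound is polynomial for all weights up to $2^{O((\log n)^{1/3})}$. The third is elementary, and for unit weights it gives the extension to general graphs conjectured in~\cite{Fang}. We do not obtain a running time that is polynomial in both $n$ and $W$.

The difficulty is the separation problem, which asks for a winning coalition of least payoff. The payoffs come from a linear program, so they may have many bits even when the weights are small, and they must be handled exactly. Approximation schemes for budgeted matching~\cite{BBGS,DKS} do not meet the threshold exactly. Algebraic algorithms for exact matching~\cite{MVV,CGM} place the payoffs in exponents, and so take time polynomial in their magnitude. Eisenbrand, Rohwedder and W\k{e}grzycki~\cite{ERW} point out the same obstacle for matroids.

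We keep the payoffs out of the exponents. The Pfaffians that encode the matchings satisfy many linear relations, and each relation forbids one pattern on a few vertices in every cheapest coalition. A dimension count shows that almost all patterns on $O(\log W)$ vertices are forbidden. After a small amount of guessing, this determines the coalition on a third of the remaining vertices.

Several ingredients have close relatives. Our proximity argument combines Lagrangian patching~\cite{BBGS} with the partial-sum argument of Eisenbrand and Weismantel~\cite{EW}; see~\cite{ERW,LOX} for proximity in matroids. The dimension count is in the spirit of shifted partial derivatives~\cite{Kayal} and rank concentration~\cite{ASS}. Cheapest bases of coefficient vectors appear in~\cite{AGKS}, and the guessing step is a simple form of the container method~\cite{BMS,SaT}.

The paper is arranged as follows. Section~\ref{sec:pre} gives the definitions and the facts that we need about matchings and Pfaffians. Section~\ref{sec:lp} reduces the least-core and the nucleolus to one optimization problem. Section~\ref{sec:bounded} solves this problem for bounded weights. Section~\ref{sec:pf} develops the algebraic algorithm, and Section~\ref{sec:general} applies it to general weights.

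\section{Preliminary and Definition}\label{sec:pre}

\subsection{Cooperative Game Theory}

A cooperative game $(V,v)$ has a set $V$ of $n\geq2$ players and a function $v:2^V\to\Q$ with $v(\emptyset)=0$. For a vector $x$ we write $x(S)=\sum_{i\in S}x_i$, and $\chi(S)$ is the indicator vector of $S$. An \emph{imputation} is a vector $x$ with $x(V)=v(V)$ and $x_i\geq v(\{i\})$ for all $i$. The \emph{excess} of a coalition $S$ is $x(S)-v(S)$.

Let $\theta(x)$ list the excesses of all coalitions other than $\emptyset$ and $V$ in nondecreasing order. The \emph{least-core} consists of the imputations that maximize the first entry of $\theta(x)$, and this maximum is the \emph{least-core value}. The \emph{nucleolus} $\eta$ is the unique imputation that maximizes $\theta(x)$ lexicographically~\cite{Sch}. It belongs to the least-core.

\subsection{Threshold Matching Games}

Let $G=(V,E)$ be a simple graph with weights $w:E\to\{1,\dots,W\}$. We always take the upper bound $W$ to be at least $2$. Let $\nu(S)$ be the maximum weight of a matching in $G[S]$, and let $T$ be an integer with $1\leq T\leq\nu(V)$. In the \emph{threshold matching game} (TMG) $(V,w;T)$, a coalition $S$ is \emph{winning}, with $v(S)=1$, if $\nu(S)\geq T$. Otherwise it is \emph{losing}, with $v(S)=0$. Single players lose, so the imputations are the vectors $x\geq0$ with $x(V)=1$.

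It is convenient to work with perfect matchings. Let $U$ be $V$ together with one dummy vertex, and join all nonadjacent pairs in $U$ by edges of weight $0$. Vectors indexed by $V$ get the value $0$ at the dummy. Deleting the dummy is a bijection from the \emph{even sets}, that is, the subsets of $U$ of even size, to the coalitions. It preserves $\nu$, and for an even set $X$ the value $\nu(X)$ is attained by a perfect matching of $X$. We identify coalitions with even sets in this way.

\begin{lemma}\label{lem:exchange}
Let $X$ and $Y$ be even sets.
\begin{enumerate}
\item $|\nu(X)-\nu(Y)|\leq W|X\sd Y|$.
\item In polynomial time one can partition $X\sd Y$ into pairs $P_1,\dots,P_r$ and find integers $g_1,\dots,g_r\in[-2W,2W]$ with sum $\nu(Y)-\nu(X)$, such that for every $J\subseteq\{1,\dots,r\}$ the set $P_J=\bigcup_{j\in J}P_j$ satisfies
$$\nu(X\sd P_J)\geq\nu(X)+g(J),\qquad \nu(Y\sd P_J)\geq\nu(Y)-g(J).$$
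\end{enumerate}
\end{lemma}

\begin{proof}
Deleting a vertex lowers $\nu$ by at most $W$, which gives the first claim. For the second, let $M$ and $M'$ be maximum weight perfect matchings of $X$ and $Y$. The components of $M\sd M'$ are paths and cycles, and the ends of the paths partition $X\sd Y$ into pairs $P_j$. The gain of a component is the weight of its edges in $M'$ minus the weight of its edges in $M$. A cycle has gain $0$, since otherwise switching it would improve $M$ or $M'$. Let $g_j$ be the gain of the path with ends $P_j$. Switching the paths indexed by $J$ in $M$ and in $M'$ gives the two inequalities. For $J=\{j\}$, they and the first claim give $|g_j|\leq2W$.\qed
\end{proof}

\subsection{Pfaffians}\label{sec:pfpre}

Let $R=\Q[z_1,\dots,z_q]/(z_1^{N_1},\dots,z_q^{N_q})$ be a truncated polynomial ring, of dimension $N=N_1\cdots N_q\geq2$ over $\Q$. Its elements are given by their $N$ coefficients. A \emph{functional} is a $\Q$-linear map $\ell:R\to\Q$. Let $A$ be a skew-symmetric matrix over $R$ indexed by $[m]=\{1,\dots,m\}$. For $Y\subseteq[m]$, let
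$$p(Y)=\Pf A[Y]$$
be the Pfaffian of the principal submatrix on $Y$. It is a signed sum, over the perfect matchings of $Y$, of the products of the corresponding entries. In particular $p(\emptyset)=1$, and $p(Y)=0$ if $|Y|$ is odd. The Pfaffian has an explicit division-free branching program of polynomial size~\cite{MSV}, so it can be computed over $R$ in polynomial time.

We collect all these Pfaffians into one vector
$$\psi=\sum_{Y\subseteq[m]}p(Y)\,e_Y,$$
where the $e_Y$ are unit vectors. Applying a functional to each coordinate gives a rational vector $\ell(\psi)$. We write $f(Y)$ for the coordinate of a vector $f$ at $Y$.

We use the standard operators that insert and remove an element. Let $\sigma=(-1)^{|\{j\in Y:j<i\}|}$. For $i\notin Y$, put $c_ie_Y=\sigma e_{Y\cup\{i\}}$ and $\partial_ie_Y=0$. For $i\in Y$, put $c_ie_Y=0$ and $\partial_ie_Y=\sigma e_{Y\setminus\{i\}}$. Then $\partial_i$ is the transpose of $c_i$, and
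\begin{equation}\label{eq:car}
c_ic_j+c_jc_i=0,\qquad \partial_i\partial_j+\partial_j\partial_i=0,\qquad \partial_ic_j+c_j\partial_i=\delta_{ij}.
\end{equation}
Let $\omega=\sum_{i<j}A_{ij}c_ic_j$. This operator is nilpotent, and expanding its exponential gives $\psi=\exp(\omega)e_\emptyset$. By~(\ref{eq:car}), $\partial_i\omega-\omega\partial_i=\sum_jA_{ij}c_j$, and this sum commutes with $\omega$. Hence
$$\zeta_i:=\exp(\omega)\,\partial_i\exp(-\omega)=\partial_i-\sum_jA_{ij}c_j.$$
Since $\partial_ie_\emptyset=0$, we have $\zeta_i\psi=0$. That is,
\begin{equation}\label{eq:rel}
\partial_i\psi=\sum_jA_{ij}\,c_j\psi\qquad\mbox{for all }i\in[m].
\end{equation}

Although $\psi$ has $2^m$ coordinates, we can take inner products with it efficiently.

\begin{lemma}\label{lem:gram}
Let $O$ and $O'$ be products of operators $c_i$ and $\partial_i$, and let $\ell$ be a functional. The standard inner product $\langle O\ell(\psi),O'\ell(\psi)\rangle$ can be computed in time polynomial in the size of $A$, $\ell$ and the two products.
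\end{lemma}

\begin{proof}
Since $\omega e_{[m]}=0$, we have $\psi=\zeta_m\cdots\zeta_1c_1\cdots c_me_\emptyset$. Use separate copies of the variables on the two sides of the inner product, so that we work over $R\otimes R$, a truncated polynomial ring of dimension $N^2$. After transposing, the desired number is $\ell\otimes\ell$ applied to an expression $\langle e_\emptyset,\gamma_1\cdots\gamma_se_\emptyset\rangle$, where each $\gamma_a$ is a linear combination of the $c_i$ and $\partial_i$.

By Wick's formula, this expression is the Pfaffian of the skew-symmetric $s\times s$ matrix with entries $\langle e_\emptyset,\gamma_a\gamma_be_\emptyset\rangle$ for $a<b$. Indeed, only the $\partial$-part of $\gamma_1$ contributes, and moving it to the right by~(\ref{eq:car}) gives the expansion of this Pfaffian along its first row.\qed
\end{proof}

\section{Least-core and Nucleolus of TMG}\label{sec:lp}

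In this section we reduce both solutions to the following problem.

\medskip
\noindent$\Avoid(x,a)$: given $x\in\Z_{\geq0}^V$ and $a\in\Z^V$ in binary, find a winning coalition $S$ with $a(S)\neq0$ that minimizes $x(S)$, or report that there is none.
\medskip

The reduction is the scheme of Maschler, Peleg and Shapley~\cite{MPS}, in the relaxed form used in~\cite{Pash,KT}. We include a proof for completeness.

\begin{proposition}\label{prop:lp}
Given an oracle for $\Avoid$, one can compute the least-core value and the nucleolus of a TMG, and test whether a given imputation is in the least-core, in polynomial time.
\end{proposition}

\begin{proof}
We first note that $\eta$ has polynomial encoding length. Consider the equations $x(V)=1$, $x_i=0$ whenever $\eta_i=0$, and $x(S)-v(S)=x(S')-v(S')$ whenever $S$ and $S'$ have equal excess under $\eta$. If they had a second solution, we could move slightly from $\eta$ in two opposite directions, staying among the imputations and keeping the order of the excesses. One of these moves would increase $\theta$ lexicographically. So $\eta$ is the only solution of a system with entries in $\{0,\pm1\}$.

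Put $S_0=V$. Suppose that we know coalitions $S_0,\dots,S_{k-1}$ with linearly independent indicator vectors, together with the numbers $\eta(S_j)$, where $k<n$. Let $L$ be the span of these vectors, and consider
$$
LP_k:~\begin{array}{ll}
\max & \quad\varepsilon\\
\mbox{s.t.} & \left\{\begin{array}{ll}
x(S_j)=\eta(S_j), & \quad j=0,\dots,k-1\\
x(S)\geq v(S)+\varepsilon, & \quad\mbox{for all $S$ with }\chi(S)\notin L\\
x\geq0.
\end{array}\right.
\end{array}
$$
The program $LP_1$ describes the least-core.

To separate for $LP_k$, first check the equations and $x\geq0$. A coalition lies outside $L$ exactly when $a(S)\neq0$ for some $a$ in a fixed integer basis of $L^\perp$. For each such $a$, the winning coalitions are checked by one call to $\Avoid$, with $x$ scaled to integers. A losing coalition with $a(S)\neq0$ contains a player $i$ with $a_i\neq0$, and its excess is at least that of $\{i\}$. So it remains to check these single players. The ellipsoid method now gives the optimal value $\varepsilon_k$ and an optimal dual solution of polynomial support~\cite[Chapter 6]{GLS}.

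The pair $(\eta,\varepsilon_k)$ is optimal. Indeed, every feasible $x$ gives the coalitions in $L$ the same excesses as $\eta$ does. If its least excess outside $L$ were larger than that of $\eta$, then $\theta(x)$ would be lexicographically larger than $\theta(\eta)$.

The dual multipliers of the coalition inequalities sum to $1$. Let $S_k$ have a positive multiplier. Then $\chi(S_k)\notin L$, and complementary slackness gives $\eta(S_k)=v(S_k)+\varepsilon_k$. After $n-1$ rounds we have $n$ independent equations for $\eta$.\qed
\end{proof}

\section{TMG with Bounded Weights}\label{sec:bounded}

Fix an instance of $\Avoid(x,a)$. We show that it has an optimal solution close to a set that is easy to compute. For $\lambda\geq0$, call an even set a \emph{$\lambda$-minimizer} if it minimizes $x(X)-\lambda\nu(X)$ over all even sets $X$. One is given by the vertex set of a maximum weight matching for the weights $\lambda w_{ij}-x_i-x_j$.

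\begin{lemma}\label{lem:anchor}
In polynomial time one can find $\lambda\geq0$ and a $\lambda$-minimizer $Z$ with $T\leq\nu(Z)<T+2W$.
\end{lemma}

\begin{proof}
For large $\lambda$ every minimizer wins. Let $\lambda$ be the least value with a winning minimizer $Y$. There is also a losing $\lambda$-minimizer $X$: take $\emptyset$ if $\lambda=0$, and use continuity otherwise. The value $\nu$ of a minimizer is nondecreasing in $\lambda$. Moreover, the minimum is a piecewise linear function of $\lambda$ whose breakpoints have numerator at most $x(V)$ and denominator at most $nW$. So binary search finds $\lambda$, $X$ and $Y$.

Apply Lemma~\ref{lem:exchange} to $X$ and $Y$. The sets $X\sd P_J$ and $Y\sd P_J$ have the same total payoff as $X$ and $Y$, and at least the same total value of $\nu$. Hence both are $\lambda$-minimizers. Pass from $X$ to $Y$ one pair at a time, and let $Z$ be the first winning set. Each step changes $\nu$ by at most $2W$, so $\nu(Z)<T+2W$.\qed
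\end{proof}

\begin{lemma}\label{lem:prox}
If $\Avoid(x,a)$ is feasible, then it has an optimal solution $X^*$ with $|X^*\sd Z|\leq16W$.
\end{lemma}

\begin{proof}
Choose an optimal solution $X^*$ closest to $Z$, and apply Lemma~\ref{lem:exchange} with $X=Z$ and $Y=X^*$. We must show that there are at most $8W$ pairs.

Call a nonempty index set $J$ \emph{removable} if $0\leq g(J)\leq\nu(X^*)-T$. In this case $X^*\sd P_J$ wins and is closer to $Z$. It costs no more than $X^*$, because
$$x(X^*)-x(X^*\sd P_J)=x(Z\sd P_J)-x(Z)\geq\lambda\big(\nu(Z\sd P_J)-\nu(Z)\big)\geq\lambda g(J)\geq0.$$
By the choice of $X^*$, it follows that $a(X^*\sd P_J)=0$. If $J$ and $J'$ are disjoint and removable, then linearity gives $a(X^*\sd P_{J\cup J'})=-a(X^*)\neq0$. Therefore
\begin{equation}\label{eq:two}
\mbox{the union of two disjoint removable sets is not removable.}
\end{equation}

Now list the pairs one at a time, keeping the sum of their gains, which starts at $0$. If the sum is at most $0$, add an unused pair with $g_j>0$. If the sum is positive, add one with $g_j\leq0$. Stop when this is impossible. All partial sums lie in $(-2W,2W]$.

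\texttt{Case} 1: The last sum is at most $0$. All unused pairs have $g_j\leq0$, and we append them. The sums decrease to $\nu(X^*)-\nu(Z)>-2W$, so they stay in the same interval.

\texttt{Case} 2: The last sum is positive. The unused gains are positive, and their total is less than $\nu(X^*)-\nu(Z)\leq\nu(X^*)-T$. Every nonempty set of unused pairs is thus removable. By~(\ref{eq:two}), at most one pair is unused.

In both cases the list omits at most one pair, and its partial sums take at most $4W$ values. If a value occurred three times, we would get two disjoint nonempty blocks of gain $0$, contrary to~(\ref{eq:two}). So there are at most $8W$ partial sums, counting the initial $0$. The list has at most $8W-1$ pairs, as required.\qed
\end{proof}

\begin{theorem}\label{thm:bounded}
For a TMG with positive integer weights at most $W$, the least-core value and the nucleolus can be computed deterministically in time $n^{O(W)}$.
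\end{theorem}

\begin{proof}
Solve $\Avoid$ by trying all even sets within distance $16W$ of $Z$, and apply Proposition~\ref{prop:lp}.\qed
\end{proof}

\section{Cheapest Nonzero Pfaffians}\label{sec:pf}

To avoid this enumeration, we return to the setting of Section~\ref{sec:pfpre}. The input is a skew-symmetric matrix $A$ over $R$ and a cost vector $x\in\Z^m$, written in binary, with entries of either sign. A family of subsets of $[m]$ is \emph{complete} if, for every functional $\ell$ with $\ell(\psi)\neq0$, it contains a cheapest set $Y$ with $\ell(p(Y))\neq0$. Our aim is to compute a complete family. Throughout this section, $\mathrm{poly}$ denotes a polynomial of fixed degree in the input size.

\subsection{Forbidden Patterns}

In this subsection we replace $x_i$ by $3^mx_i+3^{i-1}$. A set that is cheapest in a family for the new costs is also cheapest for the old ones. Moreover, distinct vectors in $\{0,\pm1\}^m$ now have distinct inner products with $x$. Call $Y$ \emph{optimal} if, for some $\ell$, it is the cheapest set with $\ell(p(Y))\neq0$. The optimal sets form a complete family.

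A \emph{subcube} with \emph{free set} $F$ is a family $C=\{Y:Y\setminus F=I\}$, where $I\subseteq[m]\setminus F$. The projection $\Pi_C$ onto the coordinates in $C$ is the product of the operators $c_i\partial_i$ for $i\in I$ and $\partial_ic_i$ for $i\notin I\cup F$. We write $\psi_C=\Pi_C\psi$.

A \emph{pattern} of size $j$ is a pair $\pi=(X,P)$ with $P\subseteq X\subseteq F$ and $|X|=j$. A set $Y$ \emph{has} this pattern if $Y\cap X=P$. Define
$$O_\pi=\prod_{i\in P}\partial_i\prod_{i\in X\setminus P}c_i,\qquad \delta(\pi)=x(X\setminus P)-x(P),$$
with the factors in any fixed order. If $Y$ has the pattern $\pi$, then $O_\pi e_Y=\pm e_{Y\sd X}$ and $x(Y\sd X)=x(Y)+\delta(\pi)$. Otherwise $O_\pi e_Y=0$. Distinct patterns have distinct values of $\delta$.

Let $d$ be the least integer with $(4/3)^d>2N$, so $d=O(\log N)$. For the next three lemmas, fix a subcube $C$ whose free set has size $k\geq3d$. There are $2^d\binom kd$ patterns of size $d$. The key fact is that their vectors span a much smaller space.

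\begin{lemma}\label{lem:dim}
The vectors $O_\pi\psi_C$, over all patterns $\pi$ of size $d$, span a space of dimension at most $2N\binom kd$ over $\Q$.
\end{lemma}

\begin{proof}
Choose $J\in C$ of even size. Put $b_i=\partial_i$ and $\bar b_i=c_i$ for $i\in J$. Put $b_i=c_i$ and $\bar b_i=\partial_i$ for $i\notin J$.

Suppose first that $A[J]$ is invertible over $R$. Then the equations~(\ref{eq:rel}) with $i\in J$ can be solved for the vectors $c_j\psi$, $j\in J$. Substituting in the other equations, we find that every $\bar b_i\psi$ is an $R$-linear combination of $b_1\psi,\dots,b_m\psi$.

Now apply $\Pi_C$. It commutes with $b_i$ and $\bar b_i$ for $i\in F$. Also $\Pi_Cb_l=0$ for $l\notin F$, since the image of $b_l$ is supported on sets that differ from $J$ at $l$. Thus, for $i\in F$, the vector $\bar b_i\psi_C$ is an $R$-linear combination of the $b_l\psi_C$ with $l\in F$.

Let $H_j$ be the $R$-span of the vectors $b_{l_1}\cdots b_{l_s}\psi_C$ with $s\leq j$ and $l_1<\dots<l_s$ in $F$. Let $i\in F$. The $b_l$ anticommute and have square zero, so $b_iH_j\subseteq H_{j+1}$. We also have $\bar b_iH_j\subseteq H_{j+1}$: move $\bar b_i$ to the right by~(\ref{eq:car}), which only creates shorter products, and then substitute for $\bar b_i\psi_C$. Hence every $O_\pi\psi_C$ lies in $H_d$. Since $k\geq3d$,
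$$\dim_\Q H_d\leq N\sum_{s\leq d}\binom ks\leq2N\binom kd.$$

In general, take a rational skew-symmetric matrix $A'$ with $A'[J]$ invertible, and replace $A$ by $A+\varepsilon A'$. For all but finitely many rational $\varepsilon$, the matrix $A[J]+\varepsilon A'[J]$ acts bijectively on the finite-dimensional space $R^J$, and so is invertible over $R$. The bound holds for these $\varepsilon$. The rational coordinates of our vectors are polynomials in $\varepsilon$. Every minor of order greater than $2N\binom kd$ therefore vanishes identically, and the bound also holds at $\varepsilon=0$.\qed
\end{proof}

Scan the patterns of size $d$ in decreasing order of $\delta$. Call $\pi$ \emph{allowed} if $O_\pi\psi_C$ is not a rational combination of the vectors of earlier patterns, and \emph{forbidden} otherwise. By Lemma~\ref{lem:dim}, at most $2N\binom kd$ patterns are allowed. We obtain the Gram matrix of the vectors by summing Lemma~\ref{lem:gram} over the $N$ coefficient functionals. So the allowed patterns can be listed in time $k^{O(d)}\mathrm{poly}$.

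\begin{lemma}\label{lem:forbidden}
An optimal set in $C$ has no forbidden pattern.
\end{lemma}

\begin{proof}
Let $Y\in C$ be the cheapest set with $\ell(p(Y))\neq0$, and put $f=\ell(\psi_C)$. Suppose that $Y$ has a forbidden pattern $\pi=(X,P)$. Applying $\ell$ to the dependency shows that $O_\pi f$ is a combination of vectors $O_{\pi'}f$ with $\delta(\pi')>\delta(\pi)$. The coordinate of $O_\pi f$ at $Y\sd X$ is $\pm f(Y)\neq0$, so some $O_{\pi'}f$ is nonzero there. This gives a set $Y'$ with $f(Y')\neq0$ and
$$x(Y')+\delta(\pi')=x(Y\sd X)=x(Y)+\delta(\pi).$$
Then $Y'$ is cheaper than $Y$, a contradiction.\qed
\end{proof}

Since few patterns are allowed, the optimal sets are confined to a few smaller subcubes.

\begin{lemma}\label{lem:cover}
In time $k^{O(d)}\mathrm{poly}$ one can find at most $(2k)^d$ subcubes of $C$, each with at most $2k/3$ free elements, that together contain every optimal set in $C$.
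\end{lemma}

\begin{proof}
For a pattern $\pi$ of size $j\leq d$, let $\rho(\pi)$ be the number of allowed patterns that extend $\pi$, divided by $\binom{k-j}{d-j}$. The empty pattern has $\rho\leq2N$, and an allowed pattern has $\rho=1$.

Let $\pi=(X,P)$ have size $j<d$. For $i\in F\setminus X$, let $\pi_i^0$ and $\pi_i^1$ be the two extensions of $\pi$ to $X\cup\{i\}$. An allowed extension of $\pi$ extends exactly $d-j$ of these patterns. Since $(d-j)\binom{k-j}{d-j}=(k-j)\binom{k-j-1}{d-j-1}$, we get
$$\sum_{i\in F\setminus X}\big(\rho(\pi_i^0)+\rho(\pi_i^1)\big)=(k-j)\rho(\pi).$$
Call $i$ \emph{good} if its term in this sum is at most $\frac32\rho(\pi)$. At most $\frac23(k-j)$ indices are not good. Define a subcube $C(\pi)$ of $C$ by imposing $\pi$ and, for each good $i$, whichever of $\pi_i^0$ and $\pi_i^1$ has the larger value of $\rho$. Ties are broken arbitrarily. We output the subcubes $C(\pi)$ for all patterns of size less than $d$.

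Let $Y\in C$ be optimal, and start from the empty pattern. If $Y$ has the pattern $\pi$ but is not in $C(\pi)$, then at some good index it has the extension that was not imposed. This extension has $\rho\leq\frac34\rho(\pi)$, and we continue from it. If this happened $d$ times, $Y$ would have a pattern of size $d$ with $\rho\leq2N(3/4)^d<1$. Such a pattern is forbidden, contrary to Lemma~\ref{lem:forbidden}. So $Y$ lies in one of the subcubes.\qed
\end{proof}

\begin{theorem}\label{thm:list}
Let $A$ be a skew-symmetric matrix of order $m\geq2$ over a truncated polynomial ring of dimension $N\geq2$. For any integer costs, a complete family can be computed deterministically in time $m^{O(\log m\log N)}\mathrm{poly}$.
\end{theorem}

\begin{proof}
Start with the cube of all subsets, and apply Lemma~\ref{lem:cover} recursively. When a subcube has fewer than $3d$ free elements, output all its members. Every optimal set is output. The recursion has depth $O(\log m)$, each node has at most $(2m)^d$ children, and each leaf outputs at most $2^{3d}$ sets.\qed
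\end{proof}

\subsection{Reducing the Ground Set}

We now assume that $p(Y)=0$ whenever $|Y|>N$. In our application this comes from Lemma~\ref{lem:prox}. We show that Theorem~\ref{thm:list} is then needed only for ground sets of size $O(N^3)$. The costs are arbitrary integers again, and ties are permitted.

A \emph{basis} is a list of sets $B_1,\dots,B_r$ such that $p(B_1),\dots,p(B_r)$ form a basis of the rational span of all $p(Y)$. Thus $r\leq N$ and $|B_k|\leq N$. Choose functionals $\ell_k$ with $\ell_k(p(B_l))=\delta_{kl}$, and put $f_k=\ell_k(\psi)$. Then
\begin{equation}\label{eq:basis}
p(Y)=\sum_kf_k(Y)\,p(B_k),\qquad f_k(B_l)=\delta_{kl}.
\end{equation}
A pair $(k,Y)$ is \emph{improving} if $f_k(Y)\neq0$ and $x(Y)<x(B_k)$. Replacing $B_k$ by $Y$ then gives a basis of smaller total cost $\sum_kx(B_k)$. As in any matroid, a basis with no improving pair has minimum total cost.

Such a basis is also complete. Indeed, if $\ell(p(Y))\neq0$, then by~(\ref{eq:basis}) there is a $k$ with $f_k(Y)\neq0$ and $\ell(p(B_k))\neq0$. For this $k$ we have $x(B_k)\leq x(Y)$.

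\begin{lemma}\label{lem:kernel}
Given a basis, one can find in polynomial time a set $D^*\subseteq[m]$ of size at most $N^2+N^3$ with the following property. If there is an improving pair, then there is one, $(k,Y)$, such that either $Y\subseteq D^*$ or $Y=B_l\cup\{i,j\}$ for some $l$, $i$ and $j$.
\end{lemma}

\begin{proof}
Let $D=B_1\cup\dots\cup B_r$, so $|D|\leq N^2$. Applying $\ell_k$ to~(\ref{eq:rel}) and using~(\ref{eq:basis}), we get
$$\partial_if_k=\sum_{j,l}\Phi_{ik,jl}\,c_jf_l,\qquad\mbox{where }\Phi_{ik,jl}=\ell_k\big(A_{ij}\,p(B_l)\big).$$
Restrict $\Phi$ to the rows $(i,k)$ with $i\notin D$ and the columns $(j,l)$ with $j\in D$. Scan these rows in nonincreasing order of
$$\tau(i,k)=x(B_k)-x_i,$$
and select a row if it is not in the span of the earlier ones. There are at most $N^3$ columns, so at most $N^3$ rows are selected. Let $D^*$ consist of $D$ and the first indices of the selected rows.

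Assume that there is an improving pair, but none whose set has the form $B_l\cup\{i,j\}$. Choose an improving pair $(k,Y)$ with $|Y\setminus D^*|$ minimum. Suppose that there is an element $i\in Y\setminus D^*$. The row $(i,k)$ was not selected, so there is an identity
\begin{equation}\label{eq:kernel}
\partial_if_k-\sum_{(i',k')}\beta_{i'k'}\,\partial_{i'}f_{k'}=\sum_{j\notin D}\sum_l\mu_{jl}\,c_jf_l.
\end{equation}
The sum on the left is over selected rows with $\tau(i',k')\geq\tau(i,k)$.

We claim that
\begin{equation}\label{eq:mu}
\mu_{jl}\neq0\quad\mbox{implies}\quad x(B_l)+x_j\geq\tau(i,k).
\end{equation}
To see this, evaluate~(\ref{eq:kernel}) at $B_l\cup\{j\}$. The only element of this set outside $D$ is $j$, so by~(\ref{eq:basis}) the right side equals $\pm\mu_{jl}$. If $\mu_{jl}\neq0$, then some term $\partial_{i''}f_{k''}$ on the left, possibly the first, is nonzero there. This means that $i''\notin B_l\cup\{j\}$ and $f_{k''}(B_l\cup\{j,i''\})\neq0$. By assumption this pair is not improving. Hence $x(B_l)+x_j\geq\tau(i'',k'')\geq\tau(i,k)$, which proves~(\ref{eq:mu}).

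Now evaluate~(\ref{eq:kernel}) at $Y^-=Y\setminus\{i\}$. Since $(k,Y)$ is improving, $x(Y^-)<\tau(i,k)$ and the first term is nonzero. Some other term must be nonzero as well.

\texttt{Case} 1: It is a term $\beta_{i'k'}\partial_{i'}f_{k'}$. Then $i'\notin Y^-$ and $f_{k'}(Y^-\cup\{i'\})\neq0$. Since $x(Y^-)<\tau(i',k')$, the pair $(k',Y^-\cup\{i'\})$ is improving. Here $i'\in D^*$.

\texttt{Case} 2: It is a term $\mu_{jl}c_jf_l$. Then $j\in Y^-$ and $f_l(Y^-\setminus\{j\})\neq0$. By~(\ref{eq:mu}), the pair $(l,Y^-\setminus\{j\})$ is improving.

In both cases the new set has fewer elements outside $D^*$ than $Y$ has. This contradiction shows that $Y\subseteq D^*$.\qed
\end{proof}

\begin{theorem}\label{thm:fpt}
Let $A$ be a skew-symmetric matrix over a truncated polynomial ring of dimension $N\geq2$, and suppose that $\Pf A[Y]=0$ whenever $|Y|>N$. For any integer costs, a complete family of at most $N$ sets can be computed deterministically in time $N^{O(\log^2N)}\mathrm{poly}$.
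\end{theorem}

\begin{proof}
We first find some basis, starting with $B_1=\emptyset$. Take a spanning set of the functionals that vanish on the current $p(B_k)$. For each of them, test whether $\ell(\psi)=0$ by computing its squared norm with Lemma~\ref{lem:gram}. If all these vectors vanish, we have a basis. Otherwise fix the elements in or out one at a time, keeping $\ell(\psi_C)\neq0$. This gives a set $Y$ with $\ell(p(Y))\neq0$, which we add to the list.

Given a basis and integer costs, we can find an improving pair, or conclude that there is none, in time $N^{O(\log^2N)}\mathrm{poly}$. For this we test all sets $B_l\cup\{i,j\}$, and all members of the complete family that Theorem~\ref{thm:list} gives for $A[D^*]$. (If $|D^*|<2$, we test its subsets directly.) If some $(k,Y)$ with $Y\subseteq D^*$ is improving, then so is the pair formed by $k$ and a cheapest subset of $D^*$ in the support of $f_k$. So these tests suffice by Lemma~\ref{lem:kernel}.

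We bound the number of improvements by bit scaling, as in~\cite{SWZ}. Let $x^{(s)}$ be $x/2^s$ with each entry rounded toward zero. When $s$ exceeds the bit length of the costs, every basis is optimal for $x^{(s)}=0$. The entries of $x^{(s)}-2x^{(s+1)}$ lie in $\{0,\pm1\}$, and the sets of a basis have total size at most $N^2$. A basis that is optimal for $x^{(s+1)}$ is therefore within $2N^2$ of the optimum for $x^{(s)}$. Each improvement gains at least $1$, so at most $2N^2$ are needed for each $s$. At $s=0$ we obtain a basis with no improving pair, and this basis is complete.\qed
\end{proof}

\section{TMG with General Weights}\label{sec:general}

We now express $\Avoid$ through Pfaffians over a ring of dimension $O(W^3)$. Identify $U$ with $[m]$, where $m=n+1$. For integers $y=(y_{ij})_{i<j}$ and a variable $s$, let $K$ be the skew-symmetric matrix with
$$K_{ij}=y_{ij}\,s^{-w_{ij}}\qquad(i<j).$$
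The \emph{order} of a Laurent series in $s$ is the least exponent that occurs in it, and the order of $0$ is $\infty$. For an even set $X$, the order of $\Pf K[X]$ is at least $-\nu(X)$. The coefficient of $s^{-\nu(X)}$ is
$$q_X(y)=\sum_M\pm\prod_{e\in M}y_e,$$
where $M$ ranges over the maximum weight perfect matchings of $X$. As a polynomial in $y$, it is nonzero and has degree at most $m/2$.

\begin{lemma}\label{lem:encode}
Consider an instance of $\Avoid(x,a)$, with $Z$ as in Lemma~\ref{lem:anchor}. Given $y$ with $q_Z(y)\neq0$, one can compute a list of even sets in time $W^{O(\log^2W)}$ times a polynomial in $n$ and the bit lengths of $x$, $a$ and $y$. If the instance is feasible and $q_{X^*}(y)\neq0$ for a solution $X^*$ as in Lemma~\ref{lem:prox}, then the list contains an optimal solution.
\end{lemma}

\begin{proof}
The Pfaffian of $K[Z]$ has order exactly $-\nu(Z)$, so $K[Z]$ is invertible over $\Q(s)$. Write $K$ in blocks, with $Z$ first, and form its principal pivot $K'$:
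$$K=\begin{pmatrix}\alpha&\beta\\-\beta^{\top}&\gamma\end{pmatrix},\qquad
K'=\begin{pmatrix}\alpha^{-1}&-\alpha^{-1}\beta\\-\beta^{\top}\alpha^{-1}&\ \gamma+\beta^{\top}\alpha^{-1}\beta\end{pmatrix}.$$
The matrix $K'$ is skew-symmetric. Tucker's identity~\cite{Tucker} states that $\det K'[Y]=\det K[Z\sd Y]/\det K[Z]$ for all $Y$. Taking square roots gives the same identity for Pfaffians, up to sign. Put $A^\circ=s^{2W}K'$. For $|Y|=2r$, we obtain
\begin{equation}\label{eq:order}
\operatorname{ord}\Pf A^\circ[Y]\ \geq\ 2Wr+\nu(Z)-\nu(Z\sd Y),
\end{equation}
with equality if $q_{Z\sd Y}(y)\neq0$. The right side is nonnegative by Lemma~\ref{lem:exchange}. In particular, taking $r=1$, the entries of $A^\circ$ are power series in $s$.

Let
$$R=\Q[s,t,u]\big/\big(s^{17W^2},\,t^{8W+1},\,u^2\big),$$
which has dimension $N=34W^2(8W+1)$. Put $\sigma_i=-1$ for $i\in Z$ and $\sigma_i=1$ otherwise. Define costs and a skew-symmetric matrix over $R$ by
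$$x'_i=\sigma_ix_i,\qquad A_{ij}=t\,(1+\sigma_ia_iu)(1+\sigma_ja_ju)\,A^\circ_{ij}.$$
The entries of $A^\circ$ are quotients of polynomials of degree $O(nW)$. So $A$ can be computed in time polynomial in $n$, $W$ and the bit lengths. For $|Y|=2r$ we have $x(Z\sd Y)=x(Z)+x'(Y)$ and
$$p(Y)=t^r\Big(1+\big(a(Z\sd Y)-a(Z)\big)u\Big)\Pf A^\circ[Y].$$
Thus $p(Y)=0$ for $|Y|>16W$, and Theorem~\ref{thm:fpt} applies to $A$ and $x'$. We output the sets $Z\sd B$, for $B$ in the resulting complete family.

It remains to prove that the list contains an optimal solution. Let $Y^*=Z\sd X^*$, and put
$$r=|Y^*|/2,\qquad h=2Wr+\nu(Z)-\nu(X^*).$$
Then $r\leq8W$ and $0\leq h<16W^2+2W\leq17W^2$. Let $\ell$ take an element of $R$ to its coefficient of $s^ht^ru$ plus $a(Z)$ times its coefficient of $s^ht^r$. Then $\ell(p(Y))=0$ unless $|Y|=2r$, and in that case
$$\ell(p(Y))=a(Z\sd Y)\cdot\big(\mbox{the coefficient of $s^h$ in }\Pf A^\circ[Y]\big).$$
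Equality holds in~(\ref{eq:order}) for $Y^*$, so $\ell(p(Y^*))\neq0$. The complete family therefore contains a set $B$ with $\ell(p(B))\neq0$ and $x'(B)\leq x'(Y^*)$. For this set $a(Z\sd B)\neq0$, and~(\ref{eq:order}) gives $\nu(Z\sd B)\geq\nu(X^*)\geq T$. So $Z\sd B$ is feasible and costs no more than $X^*$.\qed
\end{proof}

We can test each listed set for feasibility by a weighted matching algorithm and keep the cheapest feasible one. Only the choice of $y$ remains.

\begin{theorem}\label{thm:main}
Consider a TMG on any graph with $n$ vertices, positive integer weights at most $W$, and any threshold. There is a randomized algorithm that runs in time $W^{O(\log^2W)}n^{O(1)}$ and, with probability at least $1-2^{-n}$, outputs the exact least-core value and the exact nucleolus.
\end{theorem}

\begin{proof}
Choose the $y_{ij}$ independently and uniformly from $\{1,\dots,2^{3m}\}$. By the Schwartz--Zippel lemma, each $q_X(y)$ vanishes with probability at most $m2^{-3m}$. There are fewer than $2^m$ even sets. So with probability at least $1-2^{-m}$, none of the $q_X(y)$ vanishes. In this event, Lemma~\ref{lem:encode} solves every instance of $\Avoid$ with the same $y$, and we apply Proposition~\ref{prop:lp}. To keep the time bound for all $y$, we stop if the algorithm exceeds it or meets a set $Z$ with $q_Z(y)=0$.\qed
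\end{proof}

To remove the randomness, we use the isolation theorem of Svensson and Tarnawski.

\begin{proposition}[\cite{ST}]\label{prop:st}
For even $k$, one can construct in time $k^{O(\log^2k)}$ a family of nonnegative integer weight functions on the edges of the complete graph on $k$ vertices, with values at most $k^{O(\log^2k)}$, that has the following property. On every nonempty face of the perfect matching polytope, some function in the family has a unique minimizer.
\end{proposition}

The main theorem of~\cite{ST} is worded for the whole polytope. Its proof, in Section~4 of that paper, is an induction on faces that leads from any $1$-good face to a single vertex. Being $1$-good (Definition~4.7 there) only restricts tight sets of size one and alternating circuits of node-weight one. It holds trivially for every face, paired with a maximal laminar family of its tight sets. This gives the form stated above, which we use only in the next theorem.

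\begin{theorem}\label{thm:det}
For a TMG with $n$ players and positive integer weights at most $W$, the least-core value and the nucleolus can be computed deterministically in time $W^{O(\log^2W)}n^{O(\log^2n)}$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:st} to the complete graph on $U$, with one vertex added if $m$ is odd. For each function $\kappa$ in the family, form the vector $y$ with $y_e=2^{\kappa(e)}$.

Let $X$ be an even set. Its maximum weight perfect matchings, extended by one fixed perfect matching of the other vertices, are the vertices of a face. If $\kappa$ has a unique minimizer on this face, then $q_X(y)$ is a signed sum of powers of $2$ in which the least power occurs once. So $q_X(y)\neq0$.

In particular, for a feasible instance of $\Avoid$, there are two of our vectors $y'$ and $y''$ with $q_Z(y')\neq0$ and $q_{X^*}(y'')\neq0$. On the line $y'+\xi(y''-y')$, the product $q_Zq_{X^*}$ is a nonzero polynomial in $\xi$ of degree at most $m$. It is therefore nonzero for some $\xi\in\{0,\dots,m\}$.

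We try all choices of $y'$, $y''$ and $\xi$, and apply Lemma~\ref{lem:encode} whenever $q_Z$ does not vanish. The cheapest feasible set found solves $\Avoid$. If none is found, the instance is infeasible. Both the number of choices and the bit length of each vector are $n^{O(\log^2n)}$. Proposition~\ref{prop:lp} completes the proof.\qed
\end{proof}

By Proposition~\ref{prop:lp}, all three algorithms also test membership in the least-core, with an extra factor polynomial in the length of the given imputation. For weights written in unary, Theorem~\ref{thm:det} gives time $2^{O(\log^3L)}$ on inputs of length $L$. This has the following consequence.

\begin{corollary}
Computing the least-core value or the nucleolus of a TMG with integer weights is not strongly NP-hard, unless every problem in NP can be solved deterministically in time $2^{O(\log^3L)}$ on inputs of length $L$.
\end{corollary}

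\section{Conclusion}

We have computed the least-core value and the nucleolus of threshold matching games with integer weights, on all graphs, in time quasi-polynomial in the largest weight. The dependence on the number of players is polynomial with randomization and quasi-polynomial without it.

Two gaps remain in these bounds. The first is to replace $W^{O(\log^2W)}$ by a polynomial in $W$, as is possible for weighted voting games. The only superpolynomial step of our randomized algorithm is Theorem~\ref{thm:list}. The second is to remove the randomness while keeping the exponent of $n$ constant. Since Section~\ref{sec:pf} uses no property of matchings, it may also be useful for threshold versions of other games whose coalition values are described by Pfaffians.

\end{document}
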